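\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mech}{Mechanism}
\newtheorem{definition}{Definition}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{Differentially private halfspace depth functions for bounded densities:\\ the minimax exponent in the plane is $16/21$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax error in the supremum norm for estimating the whole halfspace depth function under $(\epsilon,\delta)$-differential privacy. The dimension $d\ge2$ is fixed, the data have a bounded density on a known ball, $\epsilon\le1$, $n\epsilon$ is large, and $\delta\le 1/n$ is of polynomial order in $1/n$. In the plane the rate is
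$$n^{-1/2}+(n\epsilon)^{-16/21}.$$
The privacy term is polynomially smaller than $(n\epsilon)^{-3/4}$, which we show to be unavoidable, up to a logarithm, for the halfplane probabilities that define the depth. For $d\geq3$ the exponent is $(d+1)/(2d)$. It follows that the planar depth function can be released with asymptotically negligible error for budgets down to $\epsilon=n^{-11/32}$, up to logarithms, and no further. We also find the rate for $k$ depth values at worst-case locations. The upper bound combines a mechanism that makes $L$ selections among halfspaces at cost $L^{1/2-1/(2d)}$, in place of $L^{1/2}$, with a geometric result: the planar depth function is certified to accuracy $O(\alpha)$ by $O(\alpha^{-5/4})$ local approximations.
\end{abstract}

\begin{center}\small\textbf{\textit{Keywords---}} Differential Privacy, Depth function, Halfspace depth, Minimax rate\end{center}

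\section{Introduction}
Much of depth-based inference uses a depth function as a whole. Depth contours, depth-based classifiers and the bagplot (Rousseeuw et al., 1999) all evaluate it at many points, and the graphical methods do so in the plane. A differentially private copy of the function could be evaluated as often as one likes at no further cost in privacy.

Ramsay and Chenouri (2021) showed that the halfspace depth of one fixed point can be released with error of order $1/(n\epsilon)$, so that privacy is asymptotically free for that task. They discussed releasing an entire depth function at once and left it to future work. They also suggested that one loses something by first estimating the distribution privately and then computing its depth. This raises two questions. What is the cost of privacy for the whole depth function? Is it smaller than the cost for the halfspace probabilities from which the function is computed?

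We answer both questions for bounded densities on a known ball, in fixed dimension, under approximate differential privacy with $\epsilon\le1$ and polynomially small $\delta\le1/n$. Up to logarithmic factors, our results are the following.
\begin{itemize}
\item In the plane, the minimax error for the depth function is $n^{-1/2}+(n\epsilon)^{-16/21}$. This is the main result. Simpler forms of the same arguments give the exponent $(d+1)/(2d)$ for $d\ge3$ (Theorem \ref{thm:main}).
\item Over the same class, halfplane probabilities cannot be estimated with error below $(n\epsilon)^{-3/4}$ (Theorem \ref{thm:half}). For budgets between $n^{-11/32}$ and $n^{-1/3}$, the planar depth function can therefore be estimated at the root-$n$ rate, while the halfplane probabilities cannot.
\item The cost of $k$ depth values at worst-case locations grows like $k^{1/2-1/(2d)}/(n\epsilon)$ until it reaches the cost of the whole function. The upper bound comes from a mechanism for many simultaneous selections among halfspaces, which needs no assumption on the data (Theorem \ref{thm:select}).
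\item The function that we release has convex upper level sets. Its distance from the \emph{sample} depth function is bounded by the privacy term alone (Theorem \ref{thm:upper}). This locates the budgets at which privacy is free (Corollary \ref{cor:free}).
\end{itemize}

Most earlier work on privacy and depth concerns a single deep point. See Beimel et al.\ (2019), Kaplan et al.\ (2020) and Afzali et al.\ (2026) for center points, and Cumings-Menon (2022), Ramsay et al.\ (2022) and Ramsay and Spicker (2023) for medians. Ramsay et al.\ (2022) also treat individual depth values by adding noise. Gao and Sheffet (2020) and Ben-Eliezer et al.\ (2022) study one depth region at a time. General query release, applied to a grid of halfspaces, gives the whole depth function with error $(n\epsilon)^{-1/2}$ up to logarithms (Hardt and Rothblum, 2010; see Fitzsimons, 2026, for pure privacy). That bound is never below the sampling error.

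The closest results are those of Muthukrishnan and Nikolov (2012) on private halfspace counting in average squared error; see also Nikolov et al.\ (2013). They are governed by the discrepancy exponent, which is $(d+1)/(2d)$ in our normalization. Our exponent agrees with it for $d\ge3$ and exceeds it for $d=2$. We know of no earlier minimax rate for the depth function. We credit the techniques that we borrow where they are used.

\section{Differential Privacy}
The data are $\mathbb X_n=(X_1,\dots,X_n)\in(\re^d)^n$, where $n\ge3$ and $d\ge2$, and $F_n$ is their empirical measure. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a finite set, and $B$ for the closed unit ball. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the density bound $M$ of Section \ref{sec:depth}. Two datasets are adjacent if they differ in one entry.

\begin{definition}
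A mechanism with output law $Q_{\mathbb X_n}$ is $(\epsilon,\delta)$-differentially private if
$$Q_{\mathbb X_n}(S)\le e^\epsilon Q_{\mathbb Y_n}(S)+\delta$$
for every measurable $S$ and all adjacent $\mathbb X_n,\mathbb Y_n$.
\end{definition}

We use three standard facts (Dwork and Roth, 2014). Processing a private output without the data preserves privacy. When mechanisms are run in sequence, each chosen from the earlier outputs, their parameters $\epsilon$ and $\delta$ add. Finally, a mechanism is $(\epsilon,\delta)$-differentially private if, for every ordered adjacent pair, the privacy loss $\log(dQ_{\mathbb X_n}/dQ_{\mathbb Y_n})$ exceeds $\epsilon$ with $Q_{\mathbb X_n}$-probability at most $\delta$.

All of our mechanisms are private on every dataset. Distributional assumptions are used only for accuracy.

\section{Data Depth}\label{sec:depth}
\begin{definition}[Tukey, 1975]
The halfspace depth of $x\in\re^d$ with respect to $F$ is
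$$\HD(x;F)=\inf\{F(H)\colon H\text{ is a closed halfspace containing }x\}.$$
\end{definition}
It suffices to use halfspaces with $x$ on the boundary. Moreover,
\begin{equation}\label{eq:plug}
\|\HD(\cdot;F)-\HD(\cdot;G)\|_\infty\le\sup_H|F(H)-G(H)|.
\end{equation}
For an i.i.d.\ sample from $F$ and $G=F_n$, the right side has expectation at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Section 2.14).

Fix $M\ge2/\mathrm{vol}(B)$. Let $\cF$ be the class of distributions with a density that is bounded by $M$ and vanishes outside $B$. No smoothness, symmetry or positivity is assumed.

We describe halfspaces in coordinates. For $x=(x',x_d)$ and $a\in\re^{d-1}$, put
$$t_a(x)=x_d+a^\top x',\qquad H_{(a,t)}=\{y\colon t_a(y)\ge t\},\qquad p(a,x)=(a,t_a(x)).$$
Thus $H_{p(a,x)}$ has $x$ on its boundary. Every halfspace has this form with $a\in[-1,1]^{d-1}$ after one coordinate is moved to the last place and, if necessary, reflected. We call these $2d$ coordinate systems \emph{charts}. In a given chart let
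$$h(p)=F(H_p),\qquad h_n(p)=F_n(H_p).$$

For $F\in\cF$, the set $(H_p\triangle H_{p'})\cap B$ lies in a slab of width $C|p-p'|$. Its probability is at most $C|p-p'|$, and so $h$ is $C$-Lipschitz. For a class of sets $S$ of fixed VC dimension, the relative deviation inequality states that, with probability at least $1-1/n$,
$$|F_n(S)-F(S)|\le C\big(\sqrt{F(S)\log n/n}+\log n/n\big)$$
throughout the class (Boucheron et al., 2005, Theorem 5.1). Apply it to differences of halfspaces. With probability at least $1-1/n$, in every chart and for all $p,p'$,
\begin{equation}\label{eq:osc}
|(h_n-h)(p)-(h_n-h)(p')|\le C\left(\sqrt{\frac{|p-p'|\log n}{n}}+\frac{\log n}{n}\right).
\end{equation}

\section{Private Data Depth}
For a public set $S\subset\re^d$, define the minimax risk
$$\mathcal R(S)=\inf_{\widetilde D}\ \sup_{F\in\cF}\ \E\sup_{x\in S}|\widetilde D(x)-\HD(x;F)|.$$
The infimum is over $(\epsilon,\delta)$-differentially private mechanisms applied to $n$ independent observations from $F$. Let $\mathcal R_k=\sup_{|S|\le k}\mathcal R(S)$ for finite $k$, and let $\mathcal R_\infty=\mathcal R(\re^d)$. Put
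$$\kappa=\begin{cases}16/21,&d=2,\\ (d+1)/(2d),&d\ge3,\end{cases}
\qquad
\Delta_k=\min\left\{\frac{k^{(d-1)/(2d)}}{n\epsilon},\ (n\epsilon)^{-\kappa}\right\}.$$

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $d$ and $M$, with the following property. If $0<\epsilon\le1$, $0<\delta\le1/n$, $n\epsilon\ge C$ and $C\le k\le\infty$, then
$$c\left(n^{-1/2}+\frac{\Delta_k}{\log(n\epsilon)}\right)\le\mathcal R_k\le C\left(n^{-1/2}+\Delta_k\log^6(n/\delta)\right).$$
The lower bound also holds for $\delta=0$.
\end{theorem}

The next result shows that, when the privacy term dominates, the planar rate cannot be obtained from \eqref{eq:plug} with any private estimate of the distribution.

\begin{theorem}\label{thm:half}
Let $d=2$, $0<\epsilon\le1$, $0\le\delta\le1/n$ and $n\epsilon\ge C$. Every $(\epsilon,\delta)$-differentially private mechanism that returns a function $\widetilde F$ on the closed halfplanes satisfies
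$$\sup_{F\in\cF}\E\sup_H|\widetilde F(H)-F(H)|\ge\frac{c\,(n\epsilon)^{-3/4}}{\log(n\epsilon)}.$$
\end{theorem}

\begin{cor}\label{cor:free}
Let $\delta_n=n^{-q}$ for a fixed $q\ge1$, and let $\epsilon_n\le1$ satisfy $n\epsilon_n\to\infty$. Put $\epsilon_n^*=n^{-11/32}$ if $d=2$ and $\epsilon_n^*=n^{-1/(d+1)}$ if $d\ge3$.
\begin{enumerate}
\item If $\epsilon_n/(\epsilon_n^*\log^{12}n)\to\infty$, there are $(\epsilon_n,\delta_n)$-differentially private estimators such that, for every $F\in\cF$,
$$\sqrt n\,\|\widetilde\HD-\HD(\cdot;F_n)\|_\infty\to0\quad\text{in probability}.$$
\item If $\epsilon_n\log^2n/\epsilon_n^*\to0$, then $\sqrt n\,\mathcal R_\infty\to\infty$.
\end{enumerate}
\end{cor}
In the first case, any weak limit of the empirical depth process, such as those of Mass\'e (2004), is also the limit of the private process.

The planar exponent can be explained informally. Depth uses only those halfplanes that are nearly minimal at some point. At accuracy $\alpha$, a convex contour needs about $\alpha^{-1/2}$ of them. If the relevant directions change each time the contour moves by $w$, about $\alpha^{-1/2}/w$ halfplanes matter. Forcing such changes requires features of height $\alpha$ and width $w$ in the function $h$, and a bounded density allows only about $w/\alpha^2$ of these. The two counts agree at $w=\alpha^{3/4}$, where both equal $L=\alpha^{-5/4}$. Finding and measuring $L$ halfplanes costs $L^{1/4}/(n\epsilon)$. Setting this equal to $\alpha$ gives $\alpha=(n\epsilon)^{-16/21}$.

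\section{Algorithms for Private Depth Values}
A depth value is a minimum of halfspace probabilities, and the minimizer depends on the data. We therefore need to select halfspaces as well as measure them.

A \emph{request} is a finite nonempty list of entries $(H_i,\phi_i)$, where $H_i$ is a closed halfspace and $\phi_i\colon\re\to\re$ is $1$-Lipschitz. The \emph{score} of entry $i$ is $\phi_i(F_n(H_i))$. The \emph{Gibbs law} of the request at temperature $\tau$ gives entry $i$ probability proportional to $\exp(\phi_i(F_n(H_i))/\tau)$. Drawing from it is the exponential mechanism of McSherry and Talwar (2007).

Advanced composition answers $L$ requests with $\tau$ of order $\sqrt L/(n\epsilon)$. To do better, we first draw a small pilot sample of halfspaces and move each observation to a representative of its cell in their arrangement. We release the halfspace counts of the moved data. After that, an observation pays only for selections that may separate it from its representative, and these are rare.

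We need two geometric facts. First, $m$ closed halfspaces divide $\re^d$ into at most $(m+1)^d$ nonempty \emph{cells}, where two points share a cell if they belong to the same halfspaces. Second, any $T$ points in $\re^d$ can be ordered so that every closed halfspace separates at most $CT^{1-1/d}$ consecutive pairs (Chazelle and Welzl, 1989; Matou\v sek, 1999, Section 5.4). Here a set separates two points if it contains exactly one of them.

\begin{mech}\label{mech:select}
The input is $\tau>0$, $\delta_0\in(0,1)$ and $L$ requests with at most $J$ entries in total. Put
$$\lambda_0=\log(8J/\delta_0),\qquad \Gamma=L^{(d-1)/(2d)},\qquad m=\lceil L^{1/d}\rceil,\qquad \sigma=\tau/(C'\Gamma\lambda_0),$$
where $C'$ is a sufficiently large constant.
\begin{enumerate}
\item Independently $m$ times, choose a request uniformly and draw an entry from its Gibbs law. By a fixed rule, choose a representative in each cell of the $m$ halfspaces drawn, and order the representatives as above. Let $z(y)$ be the representative of the cell of $y$.
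\item For every dyadic interval of this ordering, compute the proportion of the points $z(X_l)$ in it and add independent $N(0,\sigma^2)$ noise. Let $\widetilde F(H)$ be the sum of these noisy proportions over the maximal dyadic intervals whose representatives all lie in $H$.
\item Put
$$G(H)=\widetilde F(H)+\frac1n\sum_{l=1}^n\big(1_H(X_l)-1_H(z(X_l))\big).$$
Independently for each request, draw an entry $i$ with probability proportional to $\exp(\phi_i(G(H_i))/\tau)$. Return this entry and the value $G(H_i)+\tau Z$, where $Z$ is a fresh standard Gaussian variable.
\end{enumerate}
\end{mech}

\begin{theorem}\label{thm:select}
Let $0<\epsilon_0\le1$ and $\tau\ge C\lambda_0^{5/2}L^{(d-1)/(2d)}/(n\epsilon_0)$, where $C$ depends only on $d$. Then Mechanism \ref{mech:select} is $(\epsilon_0,\delta_0)$-differentially private. For every dataset there is an event $E$, determined by Steps 1 and 2, with the following properties.
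\begin{enumerate}
\item Given any outcome of Steps 1 and 2 in $E$, the returned entries are independent, and identical requests have identical laws. Each entry is drawn with at least $e^{-2}$ times its Gibbs probability.
\item With probability at least $1-\delta_0$, the event $E$ occurs, every returned entry has score within $2\lambda_0\tau$ of the largest score in its request, and every returned value is within $2\lambda_0\tau$ of the corresponding $F_n(H_i)$.
\end{enumerate}
\end{theorem}

Step 1 is the random sampling technique of Clarkson (1987). Step 2 uses the tree mechanism of Dwork et al.\ (2010) and Chan et al.\ (2011), and plays the role of the halfspace counting mechanism of Muthukrishnan and Nikolov (2012). Charging an individual only for the queries that they affect is the idea behind individual privacy accounting (e.g., Feldman and Zrnic, 2021).

\section{Private Depth Functions}
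We now choose the requests that recover the whole function. Fix a chart and define the grids
$$\cG=n^{-1}\mathbb Z^d\cap[-2,2]^d,\qquad \cA=n^{-1}\mathbb Z^{d-1}\cap[-1,1]^{d-1},\qquad \cP=\{p(a,x)\colon a\in\cA,\ x\in\cG\}.$$
The discretized depth in this chart is
$$D(x)=\min_{a\in\cA}h_n(p(a,x)),\qquad x\in\cG.$$

By a \emph{cube} we mean a half-open dyadic cube in the parameter space that has side at most $1$ and meets $[-2d,2d]^d$. This box contains $\cP$. For a cube $Q$, let $Q^*$ be the closed concentric cube with three times its side, and put
$$e(Q)=\inf_P\sup_{Q^*}|h-P|,$$
where $P$ ranges over polynomials of total degree at most $d-1$. Define $e_n(Q)$ in the same way from $h_n$. The first lemma is a form of the smoothing property of the Radon transform (see Natterer, 1986).

\begin{lem}\label{lem:smooth}
If $F\in\cF$, then for every dyadic $w\le1$,
$$\sum_{Q\text{ of side }w}e(Q)^2\le Cw.$$
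\end{lem}

Let $\alpha$ be an integer power of $2^{-4(d+1)}$. Put $w_0=\alpha^{3/4}$ if $d=2$, and $w_0=\alpha^{2/(d+1)}$ if $d\ge3$.

\begin{definition}
Given a constant $b$, we say that $p\in\cP$ \emph{covers} $x\in\cG$ if there are a cube $Q\ni p$ of side at least $\alpha$ and a point $p'\in\cP\cap Q^*$ such that
$$e_n(Q)\le b\alpha,\qquad x\in H_{p'},\qquad h_n(p')\le D(x)+b\alpha.$$
\end{definition}
In words, a polynomial approximation of $h_n$ near $p$ certifies an almost sharp upper bound on $D(x)$. The next lemma is the geometric core of the paper.

\begin{lem}\label{lem:cover}
There are constants $b,C_1,\alpha_0>0$ with the following property. Suppose that $F\in\cF$, that \eqref{eq:osc} holds, that $\alpha\le\alpha_0$ and that $n\ge w_0\alpha^{-2}\log n$. Take any finite family $(x_i,a_i)\in\cG\times\cA$ such that $p_i=p(a_i,x_i)$ satisfies $h_n(p_i)\le D(x_i)+\alpha$. Then there is a set of at most
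$$L_0=\lceil C_1w_0\alpha^{-2}\rceil$$
of the $p_i$ such that every $x_i$ is covered by a member of the set. For $d=2$ this number is $O(\alpha^{-5/4})$.
\end{lem}

We find the certificates by repeatedly sampling points at which the current estimate is too high, in the spirit of Clarkson (1995). Let $\lambda=\log(n/\delta)$, and let $C_0,C_2\ge1$ be sufficiently large constants. Take the smallest $\alpha$ of the form above with
\begin{equation}\label{eq:alpha}
\alpha\ge\big(C_0\lambda^6/(n\epsilon)\big)^\kappa.
\end{equation}
Put
$$R=\lfloor\log_2|\cG\times\cA|\rfloor+1,\qquad L=\lceil40(L_0+2)\log(|\cP|+1)\rceil,\qquad T_r=(C_2+r)\alpha.$$
Every call to Mechanism \ref{mech:select} below uses $\delta_0=\delta/(8dRn)$, a common bound $J=\lceil n^C\rceil$ on the number of entries, and $\tau=\alpha/(2\lambda_0)$.

\begin{mech}\label{mech:depth}
If $\alpha>\alpha_0$, release $1_B$. Otherwise, in each chart, start with $\widehat D\equiv1$ on $\re^d$ and perform rounds $r=1,\dots,R$. Each of Steps 1--4 is one call to Mechanism \ref{mech:select}.
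\begin{enumerate}
\item Submit $L$ copies of the request whose entries are indexed by $(x,a)\in\cG\times\cA$, with halfspace $H_{p(a,x)}$ and $\phi(v)=\min\{\widehat D(x)-v,\ T_r\}$. Let $x_1,\dots,x_L$ be the points returned.
\item For each $i$, submit the halfspaces $H_{p(a,x_i)}$, $a\in\cA$, with $\phi(v)=-v$. Let $p_i$ be the parameter returned.
\item Consider each cube $Q$ of side at least $\alpha$ that contains some $p_i$. Use requests with one entry to measure $h_n$ at the $d^d$ nodes of the equally spaced product grid on $Q^*$. Let $P_Q$ be the polynomial of degree at most $d-1$ in each variable that interpolates these values.
\item For each such $Q$, submit the halfspaces $H_p$, $p\in\cP\cap Q^*$, with $\phi(v)=v-P_Q(p)$. If the answer is $(\hat p,V)$, put $U_Q=P_Q+V-P_Q(\hat p)+2\alpha$.
\item For each such $Q$ and each $p\in\cP\cap Q^*$, replace $\widehat D$ on $H_p$ by $\min\{\widehat D,U_Q(p)\}$.
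\end{enumerate}
Release the function $\widetilde\HD$ that vanishes outside $B$ and, on $B$, equals the positive part of the minimum of the $2d$ functions $\widehat D$.
\end{mech}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$ and $0<\delta<1$. Mechanism \ref{mech:depth} is $(\epsilon,\delta)$-differentially private, and its output has convex upper level sets. If the data are i.i.d.\ from $F\in\cF$, then with probability at least $1-C/n$,
$$0\le\widetilde\HD(x)-\HD(x;F_n)\le C\log^6(n/\delta)\,(n\epsilon)^{-\kappa}\qquad\text{for all }x\in\re^d.$$
\end{theorem}

On this event, every upper level set of $\widetilde\HD$ lies between two sample depth regions whose levels differ by the stated error. All depth regions are thus released together.

\section{Concluding Remarks}
For bounded densities on a known ball and in fixed dimension, we have found the polynomial order of the cost of approximate differential privacy for the halfspace depth function. In the plane, the answer supports the suggestion of Ramsay and Chenouri (2021) that it pays to work with the depth directly. The exponent $16/21$ reflects both the convexity of the contours and the smoothing property of the Radon transform.

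The results have several limitations. The logarithmic factors in our bounds do not match. The upper bounds need $\delta>0$, and we do not know whether $16/21$ is attainable under pure differential privacy. Lemma \ref{lem:cover} uses the bound on the density, and we make no claim that the planar rate holds for arbitrary datasets. Finally, the grids have polynomial size for fixed $d$ but are large, and Mechanism \ref{mech:depth} is not intended for practical use as it stands.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Afzali, M., Ashtiani, H., and Smith, A. (2026). Private evaluation of high-dimensional functions. arXiv:2610.24477.

Beimel, A., Moran, S., Nissim, K., and Stemmer, U. (2019). Private center points and learning of halfspaces. \emph{COLT}.

Ben-Eliezer, O., Mikulincer, D., and Zadik, I. (2022). Archimedes meets privacy: On privately estimating quantiles in high dimensions under minimal assumptions. \emph{NeurIPS}.

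Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9.

Brenner, S. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}. Springer.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}.

Cai, T. T., Wang, Y., and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14.

Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry}, 4.

Clarkson, K. L. (1987). New applications of random sampling in computational geometry. \emph{Discrete \& Computational Geometry}, 2.

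Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42.

Cumings-Menon, R. (2022). Differentially private estimation via statistical depth. arXiv:2207.12602.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. \emph{STOC}.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. \emph{FOCS}.

Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}.

Fitzsimons, J. (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

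Gao, Y. and Sheffet, O. (2020). Private approximations of a convex hull in low dimensions. arXiv:2007.08110.

Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}.

Kaplan, H., Sharir, M., and Stemmer, U. (2020). How to find a point in the convex hull privately. arXiv:2003.13192.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

Mass\'e, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. \emph{Bernoulli}, 10.

Matou\v sek, J. (1999). \emph{Geometric Discrepancy}. Springer.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.

Muthukrishnan, S. and Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. \emph{STOC}.

Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley.

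Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. \emph{STOC}.

Ramsay, K. and Chenouri, S. (2021). Differentially private depth functions and their associated medians. arXiv:2101.02800.

Ramsay, K., Jagannath, A., and Chenouri, S. (2022). Differentially private multivariate medians. arXiv:2210.06459.

Ramsay, K. and Spicker, D. (2023). Differentially private projection-depth-based medians. arXiv:2312.07792.

Rousseeuw, P. J., Ruts, I., and Tukey, J. W. (1999). The bagplot: A bivariate boxplot. \emph{The American Statistician}, 53.

Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proceedings of the International Congress of Mathematicians}, 2.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par\endgroup

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:select}]
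\emph{Accuracy.} There are at most $(m+1)^d\le3^dL$ representatives. Those in a given halfspace form at most $C\Gamma^2$ intervals of the ordering, and hence at most $C\Gamma^2\lambda_0$ maximal dyadic intervals. Given Step 1, the difference $G(H)-F_n(H)$ is therefore a centered Gaussian variable with variance at most $C\Gamma^2\lambda_0\sigma^2$. Let $E$ be the event that $|G(H)-F_n(H)|\le\tau$ for every halfspace in the requests. If $C'$ is large, then $\Pr(E^c)\le2Je^{-\lambda_0}=\delta_0/4$.

Let $\pi_r$ be the Gibbs law of request $r$, and let $q_r$ be the law used for it in Step 3. On $E$,
\begin{equation}\label{eq:compare}
e^{-2}\pi_r\le q_r\le e^2\pi_r.
\end{equation}
This proves the first assertion. On $E$, an entry whose score is more than $(\lambda_0+2)\tau$ below the maximum has $q_r$-probability at most $e^{-\lambda_0}$. Also $\Pr(|Z|>\sqrt{2\lambda_0})\le2e^{-\lambda_0}$. Since $\lambda_0\ge2$, a union bound proves the second assertion.

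\emph{The privacy loss of one draw.} We bound exponential moments of the privacy loss, as in Bun and Steinke (2016). Put $\gamma=2/(n\tau)$. Let $G$ and $G'$ be two sets of values for the halfspaces of a request. Suppose that they differ by at most $2/n$ and agree outside a set $S$ of entries. The selection laws then satisfy
$$q'(i)=q(i)e^{u_i}/\E_qe^u,\qquad |u_i|\le\gamma1_S(i).$$
Let $\mathcal L$ be the privacy loss of the selected entry together with its noisy value. For $s\ge1$ with $s\gamma\le1/2$,
$$\E e^{s\mathcal L}=(\E_qe^u)^s\ \E_qe^{\xi},\qquad \xi_i=-su_i+\frac{s(s+1)(G(H_i)-G'(H_i))^2}{2\tau^2}.$$
Here $|\xi|\le\frac32s\gamma1_S\le1$ and $\E_q\xi\le-s\E_qu+s^2\gamma^2q(S)$. Apply the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, to both factors. The terms in $\E_qu$ cancel, and we obtain
\begin{equation}\label{eq:mgf}
\E e^{s\mathcal L}\le\exp\big(5s^2\gamma^2q(S)\big).
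\end{equation}
The same bound holds if the noisy value is omitted.

\emph{Privacy.} We show that the whole transcript, including the draws of Step 1 and the noisy proportions of Step 2, is private. Fix a dataset, and an adjacent one in which $y_1$ is replaced by $y_2$. All probabilities refer to the first dataset.

Let $\nu=L^{-1}\sum_r\pi_r$ be the law of one draw in Step 1. The halfspaces of all the requests have at most $(J+1)^d\le e^{d\lambda_0}$ cells. Suppose that one of these cells is separated from $y_j$ with $\nu$-probability greater than $(d+1)\lambda_0/m$. Then the probability that no draw of Step 1 separates them is at most $e^{-(d+1)\lambda_0}$. No draw separates $y_j$ from $z(y_j)$. Let $S$ be the set of entries that separate $y_1$ from $z(y_1)$ or $y_2$ from $z(y_2)$. By a union bound, the event
$$E'=\{\nu(S)\le2(d+1)\lambda_0/m\}$$
has probability at least $1-\delta_0/4$.

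We now bound the conditional exponential moment of the loss in each step. For Step 1, \eqref{eq:mgf} gives $\exp(5s^2\gamma^2m)$. In Step 2 the vector of proportions has squared Euclidean sensitivity at most $C\lambda_0/n^2$, which gives $\exp(Cs^2\lambda_0/(n\sigma)^2)$. Given the transcript of Steps 1 and 2, the functions $G$ for the two datasets differ by at most $2/n$, and only on $S$. On $E\cap E'$, \eqref{eq:compare} gives $\sum_rq_r(S)\le CL\lambda_0/m$. Thus Step 3 contributes $\exp(Cs^2\gamma^2L\lambda_0/m)$.

Since $m+L/m\le C\Gamma^2$, the total loss $\mathcal L$ satisfies
$$\E\big[e^{s\mathcal L}1_{E\cap E'}\big]\le\exp\big(Cs^2\Gamma^2\lambda_0^3/(n\tau)^2\big).$$
Take $s=2\lambda_0/\epsilon_0$. The assumption on $\tau$ ensures that $s\gamma\le1/2$ and that the right side is at most $e$. Markov's inequality gives
$$\Pr(\mathcal L>\epsilon_0)\le\delta_0/2+e^{1-2\lambda_0}\le\delta_0.\qedhere$$
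\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
All the sets $Q^*$ lie in $\Omega=[-2d-2,2d+2]^d$. For a smooth, compactly supported $g$, put $h[g](p)=\int_{H_p}g$. Then
$$\partial_th[g](a,t)=-\int g(y',t-a^\top y')\,dy',\qquad \partial_{a_i}h[g]=-\partial_th[y_ig].$$
The Fourier transform of $\partial_th[g]$ in $t$ is $-\widehat g(\omega a,\omega)$. The substitution $\xi=(\omega a,\omega)$ has Jacobian $|\omega|^{d-1}$, and $|\omega|$ is comparable to $|\xi|$ when $a$ is bounded. Plancherel's theorem therefore gives
\begin{equation}\label{eq:planch}
\int_\Omega|\partial_t^jh[g]|^2\le C\int|\xi|^{2j-d-1}|\widehat g(\xi)|^2\,d\xi
\end{equation}
for $1\le j\le d$, and also for $j=0$ if $\int g=0$.

Let $f$ be the density of $F$. Choose a smooth, compactly supported $\psi$ with integral one and vanishing moments of orders $1,\dots,d$. For dyadic $v\le1$, put $\psi_v=v^{-d}\psi(\cdot/v)$ and $h^v=h[f*\psi_v]$. Then $h^v\to h$ uniformly as $v\to0$. Since $|\widehat\psi(v\xi)-\widehat\psi(v\xi/2)|^2\le C(v|\xi|)^{d+1}$, \eqref{eq:planch} gives
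\begin{equation}\label{eq:l2a}
\int_\Omega|h^v-h^{v/2}|^2\le Cv^{d+1}.
\end{equation}
Every derivative of $h^v$ of order $d$ has the form $\pm\partial_t^dh[y^\beta(f*\psi_v)]$ for a multi-index $\beta$ of order at most $d$. The function $y^\beta(f*\psi_v)$ is a linear combination of the convolutions $(y^{\beta-\gamma}f)*(y^\gamma\psi_v)$. In each of these, the first factor has bounded $L^2$ norm, and the Fourier transform of the second is at most $C(1+v|\xi|)^{-d}$ in modulus. Hence
\begin{equation}\label{eq:l2b}
\int_\Omega|\nabla^dh^v|^2\le Cv^{1-d}.
\end{equation}

On any axis-parallel cube $U$ of side $v$, the Sobolev and Bramble--Hilbert inequalities (Brenner and Scott, 2008, Chapter 4) state that
$$\sup_U|u|^2\le C\int_U\big(v^{-d}|u|^2+v^d|\nabla^du|^2\big),\qquad \inf_{\deg P\le d-1}\sup_U|u-P|^2\le Cv^d\int_U|\nabla^du|^2.$$
The sets $Q^*$, for $Q$ of side $w$, have bounded overlap. The second inequality and \eqref{eq:l2b} give
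$$\sum_Q\inf_P\sup_{Q^*}|h^w-P|^2\le Cw.$$
For $v\le w$, divide each $Q^*$ into cubes of side $v$. The first inequality, \eqref{eq:l2a} and \eqref{eq:l2b} give
$$\sum_Q\sup_{Q^*}|h^v-h^{v/2}|^2\le Cv.$$
By the triangle inequality in $\ell^2$, we conclude that $(\sum_Qe(Q)^2)^{1/2}\le C\sum_{v\le w}\sqrt v\le C\sqrt w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
The constants $C$ in this proof do not depend on $b$, which is taken large enough at the end. The assumption on $n$ and \eqref{eq:osc} give
\begin{equation}\label{eq:osc2}
|(h_n-h)(p)-(h_n-h)(p')|\le C\alpha\big(1+\sqrt{|p-p'|/w_0}\big).
\end{equation}

\emph{Step 1: terminal cubes.} Start with the cubes of side $w_0$. Repeatedly subdivide any cube $Q$ that has side greater than $\alpha$ and $e(Q)>\alpha$. Call the remaining cubes terminal. By Lemma \ref{lem:smooth}, the number of cubes that are subdivided is at most
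\begin{equation}\label{eq:split}
\sum_{w\le w_0}Cw\alpha^{-2}\le Cw_0\alpha^{-2}.
\end{equation}
Since $h$ is Lipschitz, a cube of side $\alpha$ has $e(Q)\le C\alpha$. By \eqref{eq:osc2}, every terminal cube therefore has $e_n(Q)\le C\alpha$. Using the terminal cube that contains $p_i$, we obtain two facts.
\begin{enumerate}
\item[(a)] If $D(x_i)\le D(x_j)$ and $x_j\in H_{p_i}$, then $p_i$ covers $x_j$. Take $p'=p_i$. In particular, $p_i$ covers $x_i$.
\item[(b)] If $p_i$ and $p_j$ lie in the same terminal cube, then $p_i$ covers $x_j$. Take $p'=p_j$.
\end{enumerate}

Order the family by increasing $D(x_i)$. Go through it in this order, and keep an index $j$ if $x_j$ is not covered by any $p_i$ kept earlier. The kept parameters cover all the points. From now on we consider only kept indices, so that $p_i$ does not cover $x_j$ when $i<j$. We must bound their number.

By (b), each terminal cube contains at most one $p_i$. If $d\ge3$, there are at most $C(w_0^{-d}+w_0\alpha^{-2})\le Cw_0\alpha^{-2}$ terminal cubes, and the proof is complete. Assume now that $d=2$, and put $\zeta=\sqrt\alpha$, so that $w_0^2=\alpha\zeta$.

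\emph{Step 2: regular parameters.} Call $p$ regular if $e(Q)\le w^2/\zeta$ for every cube $Q\ni p$ of side $w\in[w_0,\zeta]$. By Lemma \ref{lem:smooth}, at most $C\alpha w^{-3}$ cubes of side $w$ violate this inequality. Together they contain at most
$$\sum_{w\ge w_0}C\alpha w^{-3}(w/w_0)^2\le C\alpha w_0^{-3}=C\alpha^{-5/4}$$
cubes of side $w_0$. By \eqref{eq:split} and (b), at most $C\alpha^{-5/4}$ of the $p_i$ are not regular. We discard them.

Let $p_i=(a_i,t_i)$ be regular. For dyadic $w\in[w_0,\zeta]$, let $Q_w$ be the cube of side $w$ that contains $p_i$. Let $\mu(w)$ be the coefficient of $t$ in a best affine approximation of $h$ on $Q_w^*$. Since $Q_w^*\subset Q_{2w}^*$, consecutive approximations differ by at most $Cw^2/\zeta$ on $Q_w^*$. Thus $|\mu(2w)-\mu(w)|\le Cw/\zeta$. Put $\mu_i=\mu(w_0)$. Summing gives $|\mu(w)-\mu_i|\le Cw/\zeta$, and $|\mu_i|\le C$ because $h$ is Lipschitz. It follows that
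$$|h(a_i,t_i+v)-h(p_i)-\mu_iv|\le C(\alpha+v^2/\zeta)\qquad\text{for all }v.$$
For $|v|\le\zeta$, use the smallest dyadic $w\ge\max(|v|,w_0)$. For $|v|>\zeta$, use the Lipschitz property. Combining this with \eqref{eq:osc2} and the hypothesis on $p_i$, we get
\begin{equation}\label{eq:taylor}
h_n(a_i,t_i+v)\le D(x_i)+\mu_iv+C(\alpha+v^2/\zeta).
\end{equation}

\emph{Step 3: grouping by convexity.} This step and the next adapt the device of Dudley (1974) of moving boundary points of a convex set outward along their normals. Write $x_i=(s_i,z_i)$ and
$$v_{ij}=t_{a_i}(x_j)-t_{a_i}(x_i)=z_j-z_i+a_i(s_j-s_i).$$
By (a), $v_{ij}<0$ whenever $i<j$. Put $\bar x_i=(s_i+a_i,\ z_i-a_i^2/2)$. A direct calculation gives
\begin{equation}\label{eq:vbar}
\bar v_{ij}:=t_{a_i}(\bar x_j)-t_{a_i}(\bar x_i)=v_{ij}-(a_i-a_j)^2/2.
\end{equation}
Consider the parallelograms
$$\Pi_i=\big\{y\in\re^2\colon|y_1-s_i-a_i|\le\sqrt\zeta,\ \ |t_{a_i}(y)-t_{a_i}(\bar x_i)|\le\zeta\big\}.$$
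Each has area $4\zeta^{3/2}$, and all lie in a fixed bounded set.

Suppose that $\Pi_i$ meets $\Pi_j$, where $i\neq j$. Comparing $\bar x_i$ and $\bar x_j$ with a common point shows that both $|\bar v_{ij}|$ and $|\bar v_{ji}|$ are at most $2\zeta+|a_i-a_j|\sqrt\zeta$. One of $v_{ij},v_{ji}$ is negative. So \eqref{eq:vbar} gives $(a_i-a_j)^2/2\le2\zeta+|a_i-a_j|\sqrt\zeta$, and therefore
\begin{equation}\label{eq:group}
|a_i-a_j|\le4\sqrt\zeta,\qquad|s_i-s_j|\le6\sqrt\zeta,\qquad|v_{ij}|,\,|v_{ji}|\le14\zeta.
\end{equation}
Choose a maximal disjoint subfamily of the parallelograms, and assign each index to a member that its parallelogram meets. This divides the indices into at most $C\zeta^{-3/2}$ groups.

\emph{Step 4: the size of a group.} Fix a group, and let $o$ be the index of its chosen parallelogram. For $i$ in the group define
$$\xi_i=\left(\frac{s_i-s_o}{\sqrt\zeta},\ \frac{v_{oi}}\zeta\right),\qquad n_i=\left(\frac{a_i-a_o}{\sqrt\zeta},\ 1\right),\qquad g_i=\mu_in_i.$$
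By \eqref{eq:group} these vectors are bounded by a constant, and $v_{ij}=\zeta\,n_i^\top(\xi_j-\xi_i)$. Let
$$E_{ij}=h_n(p(a_i,x_j))-D(x_j)\ge0.$$
Apply \eqref{eq:taylor} to $(i,v_{ij})$ and to $(j,v_{ji})$, and add the results. The depths cancel. For a constant $C_3$ we obtain
$$E_{ij}+E_{ji}\le C\alpha+\zeta\big(C_3|\xi_j-\xi_i|^2-(g_j-g_i)^\top(\xi_j-\xi_i)\big).$$
Put $\eta_i=(C_3+1)\xi_i-g_i$. The expression in parentheses equals
$$(\eta_j-\eta_i)^\top(\xi_j-\xi_i)-|\xi_j-\xi_i|^2\le\tfrac12|\eta_j-\eta_i|^2-\tfrac12|\xi_j-\xi_i|^2.$$

Suppose that $i<j$ and $|\eta_j-\eta_i|^2\le\alpha/\zeta$. Then $E_{ij}\le C\alpha$ and $|\xi_j-\xi_i|^2\le C\alpha/\zeta$. Hence $|v_{ij}|\le C\sqrt{\alpha\zeta}=Cw_0$. Let $Q\ni p_i$ be the smallest cube of side at least $\max(|v_{ij}|,w_0)$. Its side is at most $Cw_0$, which is at most $\zeta$ if $\alpha_0$ is small. Regularity and \eqref{eq:osc2} give $e_n(Q)\le C\alpha$. The point $p'=p(a_i,x_j)$ lies in $\cP\cap Q^*$, and it satisfies $x_j\in H_{p'}$ and $h_n(p')\le D(x_j)+C\alpha$. For large $b$ this says that $p_i$ covers $x_j$, a contradiction.

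The $\eta_i$ of a group are thus $\sqrt{\alpha/\zeta}$-separated points of a bounded subset of $\re^2$. There are at most $C\zeta/\alpha$ of them. The number of regular kept indices is at most
$$C\zeta^{-3/2}\cdot\zeta/\alpha=C\alpha^{-5/4}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\alpha>\alpha_0$, the asserted error bound is at least one when $C$ is large, and all the claims hold for $1_B$. Assume that $\alpha\le\alpha_0$. The definitions of $w_0$ and $\kappa$ give
$$\alpha\,(w_0\alpha^{-2})^{-(d-1)/(2d)}=\alpha^{1/\kappa},\qquad w_0\alpha^{-2}\le\alpha^{-1/\kappa}.$$
By \eqref{eq:alpha}, the condition $n\ge w_0\alpha^{-2}\log n$ of Lemma \ref{lem:cover} holds.

\emph{Privacy and convexity.} There are $8dR\le C\log n$ calls to Mechanism \ref{mech:select}. Each has at most $CL_0\log^2n$ requests and at most $n^C$ entries, so $\lambda_0\le C\lambda$. The requests depend on the data only through earlier outputs. With $\epsilon_0=\epsilon/(8dR)$, the hypothesis of Theorem \ref{thm:select} holds if
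$$\alpha\ge C\lambda^{11/2}L_0^{(d-1)/(2d)}/(n\epsilon).$$
This follows from \eqref{eq:alpha} when $C_0$ is large. Composition gives $(\epsilon,\delta)$-differential privacy. By Step 5, each nonempty upper level set of the output at a positive level is the intersection of $B$ with finitely many open halfspaces, and so it is convex.

\emph{Certificates.} Condition on a sample in $B$ that satisfies \eqref{eq:osc}. With probability at least $1-1/n$, the second assertion of Theorem \ref{thm:select} holds in every call, with error $2\lambda_0\tau=\alpha$. In that case $h_n(p_i)\le D(x_i)+\alpha$ in Step 2.

The interpolation in Step 3 reproduces polynomials of total degree at most $d-1$, and its norm as an operator on bounded functions depends only on $d$. Hence $|P_Q-h_n|\le C(e_n(Q)+\alpha)$ on $Q^*$. In Step 4, the number $V-P_Q(\hat p)$ is within $2\alpha$ of $\max_{\cP\cap Q^*}(h_n-P_Q)$. Therefore
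$$h_n\le U_Q\le h_n+C(e_n(Q)+\alpha)\qquad\text{on }\cP\cap Q^*.$$
The left inequality shows that $\widehat D\ge\HD(\cdot;F_n)$ at all times. The right inequality shows that, for large $C_2$, every $x$ covered by one of the $p_i$ of a round satisfies
\begin{equation}\label{eq:done}
\widehat D(x)\le D(x)+C_2\alpha
\end{equation}
after that round.

\emph{Progress in a round.} Call $\widehat D(x)-h_n(p(a,x))$ the excess of the entry $(x,a)$. Excesses never increase. Let $N_r$ be the number of entries with excess greater than $T_r$ after round $r$. We claim that $N_r\le N_{r-1}/2$. This is clear if $N_{r-1}=0$, so suppose that $N_{r-1}\ge1$.

Divide the Gibbs weights in Step 1 by $e^{T_r/\tau}$. All weights are then at most one, and an entry with excess greater than $T_r$ has weight one. An entry with excess at most $T_{r-1}$ has weight at most $e^{-\alpha/\tau}\le1/J$. So the total weight is at most $N_{r-1}+1\le2N_{r-1}$.

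Condition on the past and on the first two steps of this call to Mechanism \ref{mech:select}, with its event $E$ holding. The $L$ entries are then i.i.d.\ from a law $q$. This law gives mass at least $1/(2e^2N_{r-1})$ to each entry with excess greater than $T_r$.

We use a sample compression argument (Littlestone and Warmuth, 1986). There are at most $(|\cP|+1)^{L_0}$ subsets of $\cP$ of size at most $L_0$. Suppose that the entries $(x,a)$ whose point $x$ is not covered by a given subset have $q$-mass greater than $1/40$. Then this subset covers all of $x_1,\dots,x_L$ with probability at most $e^{-L/40}$. By the choice of $L$, the probability that some such subset does so is at most $n^{-2}$.

By Lemma \ref{lem:cover}, some set of at most $L_0$ of the $p_i$ does cover all the $x_i$. Outside the exceptional event, the entries whose point is covered by no $p_i$ thus have $q$-mass at most $1/40$. By \eqref{eq:done}, they include all the entries counted by $N_r$. Hence
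$$N_r\le2e^2N_{r-1}/40\le N_{r-1}/2.$$
The failure probabilities of all rounds and charts add up to at most $C/n$. Otherwise $N_R=0$, which means that $\widehat D\le D+T_R$ on $\cG$ in every chart.

\emph{Points outside the grid.} Given $x\in B$, choose $\tilde x\in\cG$ whose first $d-1$ coordinates are within $1/n$ of those of $x$, and with $d/n\le x_d-\tilde x_d\le(d+1)/n$. Every $H_p$ with $p\in\cP$ that contains $\tilde x$ also contains $x$. So $\widehat D(x)\le\widehat D(\tilde x)$. By \eqref{eq:osc} and the Lipschitz property of $h$,
$$D(\tilde x)\le\inf_{a\in[-1,1]^{d-1}}h_n(p(a,x))+C\log n/n.$$
Taking the minimum over the charts gives $\widetilde\HD\le\HD(\cdot;F_n)+C\alpha\log n$ on $B$. Both depth functions vanish outside $B$. Finally, $\alpha\log n\le C\lambda^{1+6\kappa}(n\epsilon)^{-\kappa}$ and $1+6\kappa\le6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
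Theorem \ref{thm:upper} and \eqref{eq:plug} give $\mathcal R_k\le\mathcal R_\infty\le C(n^{-1/2}+\lambda^6(n\epsilon)^{-\kappa})$. This suffices when $k>n$, because then $\Delta_k=(n\epsilon)^{-\kappa}$.

Let $k\le n$. For a query point outside $B$, release zero. For each query point $x\in B$, form one request from the halfspaces $H_{p(a,x)}$, $a\in\cA$, in all the charts, with $\phi(v)=-v$. Run Mechanism \ref{mech:select} once, with $(\epsilon_0,\delta_0)=(\epsilon,\delta)$ and the smallest $\tau$ allowed by Theorem \ref{thm:select}. Truncate the returned values to $[0,1]$. By that theorem and \eqref{eq:osc}, with probability at least $1-2/n$ they are all within $C\lambda^{7/2}k^{(d-1)/(2d)}/(n\epsilon)$ of the sample depths. Now apply \eqref{eq:plug}, and use whichever of the two mechanisms has the smaller bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
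Let $f_*=1/\mathrm{vol}(B)$, and let $e_1$ be the first coordinate vector. Consider the densities $f_*$ and $f_*(1-y_1/(2\sqrt n))$ on $B$. The $n$-fold product of the second has Kullback--Leibler divergence at most $1/4$ from that of the first. The halfspace $\{y_1\ge1/2\}$ attains the depth of $e_1/2$ under the first density, and its mass under the second is smaller by $cn^{-1/2}$. Le Cam's two-point bound gives $\mathcal R_k\ge cn^{-1/2}$.

For the privacy term, let $\rho>0$ be small, and put $\ell=\log(1/\rho)$ and
$$\bar\beta(\rho)=\begin{cases}\rho^{8/5}/\ell^2,&d=2,\\ \rho^{(d+1)/2}/\ell,&d\ge3.\end{cases}$$
We prove the following claim. There are $c_*,\rho_0>0$ such that, if
\begin{equation}\label{eq:claim}
\rho\le\rho_0,\qquad0<\beta\le\bar\beta(\rho),\qquad n\epsilon\beta\rho^{(d-1)/2}\le c_*,
\end{equation}
then $\mathcal R(S)\ge c\beta$ for some set $S$ of at most $\rho^{-d}$ points.

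We encode parameters in slabs of width $\rho$. In the plane we also add thin, fixed grooves, which hold the minimizing halfplanes in place so that the depth reveals these parameters. Below, $K\ge1$ is a large constant, and the constants $C$ do not depend on it. The notation $o(\cdot)$ refers to $\rho\to0$ with $K$ fixed, uniformly in all other quantities.

\emph{Step 1: ridge perturbations.} Fix a smooth radial function $\chi\colon\re^d\to[0,1]$ that equals one on $\frac34B$ and is supported in the interior of $B$. Let $\Lambda(t)$ be its integral over $\{y_1=t\}$. Then $\Lambda(t)\ge c_0>0$ for $|t|\le1/2$. For a unit vector $u$ and a smooth function $\varphi$ on $\re$, put
$$g_{u,\varphi}(y)=-\partial_u\big[\chi(y)\varphi(u^\top y)\big].$$
This function has integral zero. For a unit vector $v$, the divergence theorem gives
\begin{equation}\label{eq:ridge}
\mathcal J_{u,\varphi}(v,t):=\int_{v^\top y\ge t}g_{u,\varphi}=u^\top v\int_{v^\top y=t}\chi(y)\varphi(u^\top y).
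\end{equation}

Fix a smooth $\Psi$ with compact support in $(-1/2,1/2)$ such that $\psi=\Psi^{(d)}$ has $\psi(0)=1$. A \emph{profile of height $A$ and width $w$} is a function
$$\varphi(t)=A\sum_l\theta_l\,\psi((t-t_l)/w),$$
where $|\theta_l|\le1$ and the $t_l$ are $w$-separated. It has a $d$-th antiderivative bounded by $CAw^d$. Integrate by parts $d$ times in \eqref{eq:ridge}, along the projection of $u$ onto $v^\perp$. Together with the trivial bound, this gives
\begin{equation}\label{eq:decay}
|\mathcal J_{u,\varphi}(v,t)|\le CA\min\big\{1,\ (w/\sin\angle(u,v))^d\big\}.
\end{equation}

Let $\{u_j\}$ be a maximal $K\rho$-separated set of unit vectors within distance $1/4$ of $e_1$. Its size is of order $(K\rho)^{1-d}$. At most $C2^{i(d-1)}$ of these vectors lie within $2^iK\rho$ of a given vector or of its negative, for $i\ge0$. We can therefore sum \eqref{eq:decay} over dyadic shells. For any profiles $\varphi_j$ of height $A$ and width $w\le\rho$, we get
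\begin{equation}\label{eq:sum}
\sum_j|\mathcal J_{u_j,\varphi_j}(v,t)|\le CA.
\end{equation}
If $|v-e_1|\le1/2$ and $u_j$ is a member of the set nearest to $v$, we also get
\begin{equation}\label{eq:others}
\sum_{j'\ne j}|\mathcal J_{u_{j'},\varphi_{j'}}(v,t)|\le CA\big(w/(K\rho)\big)^d.
\end{equation}
For offsets $o_j\in[0,\rho)$, put $t_{jl}=o_j+l\rho$, $l\in\mathbb Z$.

\emph{Step 2: the grooves.} If $d\ge3$, put $o_j=0$ and $W=0$, and call every $j$ isolated. If $d=2$, put
$$A=\rho^{8/5}/\ell,\qquad w=\rho^{6/5},\qquad \varphi^*_j(t)=-A\sum_{l\in\mathbb Z}\psi((t-t_{jl})/w),\qquad W=\sum_jg_{u_j,\varphi^*_j}.$$
Note that $\beta=o(A)$, $A=o(w)$, $w=o(\rho)$ and $\rho=o(\sqrt A)$. Call $j$ \emph{isolated} if there is no $j'\ne j$ with
$$|u_j-u_{j'}|\le2K\sqrt A\qquad\text{and}\qquad\operatorname{dist}(o_j-o_{j'},\rho\mathbb Z)\le3Kw.$$

Choose the $o_j$ independently and uniformly. A given $j$ fails to be isolated with probability at most $CKw\sqrt A/\rho^2=CK\ell^{-1/2}=o(1)$.

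For fixed $y$, the terms of $W(y)$ are independent. They are centered because $\int\psi=\int\psi'=0$, and they are bounded by $CA/w\le C\rho^{2/5}$. Each is nonzero with probability at most $w/\rho$. Their variances thus add up to at most
$$C\rho^{-1}(A/w)^2(w/\rho)=C\ell^{-2}.$$
Bernstein's inequality gives $\Pr(|W(y)|>\ell^{-1/4})\le2\exp(-c\ell^{3/2})$. The Lipschitz constant of $W$ is at most $\rho^{-C}$. A union bound over a net of $e^{C\ell}$ points shows that $\|W\|_\infty\le2\ell^{-1/4}$ with probability $1-o(1)$. We may therefore fix offsets for which $\|W\|_\infty\le f_*/4$ and at least half of the indices are isolated.

\emph{Step 3: the family of densities.} Let $I$ be the set of pairs $(j,l)$ with $j$ isolated and $t_{jl}\in[1/4,1/2]$. Put $x_{jl}=t_{jl}u_j$, and let $S$ be the set of these points. For large $K$,
$$cK^{1-d}\rho^{-d}\le|I|\le\rho^{-d}.$$
For $\theta\in[-1,1]^I$, let
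$$\varphi_j(t)=\beta\sum_{l\colon(j,l)\in I}\theta_{jl}\,\psi((t-t_{jl})/\rho),\qquad G_\theta=\sum_jg_{u_j,\varphi_j}.$$
The map $\theta\mapsto G_\theta$ is linear, and each term $g_{u_j,\varphi_j}$ is bounded by $C\beta/\rho$.

For $j\ne j'$, integrate $g_{u_j,\varphi_j}g_{u_{j'},\varphi_{j'}}$ by parts $d$ times along the projection of $u_{j'}$ onto $u_j^\perp$. The factors $\varphi_j$ and $\varphi_j'$ are constant in this direction, so the derivatives fall only on $\chi$ and its derivatives. The integral is therefore at most $C(\beta/\rho)^2(\rho/|u_j-u_{j'}|)^d$ in modulus. Summing over the directions gives
\begin{equation}\label{eq:norms}
\|G_\theta\|_2\le C\beta\rho^{-(d+1)/2},\qquad\|G_\theta\|_\infty\le C\beta\rho^{-d}\qquad\text{for all }\theta\in[-1,1]^I.
\end{equation}

Let $\vartheta$ be a smooth function with $\vartheta(z)=z$ for $|z|\le f_*/16$, with $|\vartheta|\le f_*/8$ and with $|\vartheta'|\le1$. On $B$ define
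$$f_\theta=f_*+W+\vartheta(G_\theta)-f_*\int_B\vartheta(G_\theta).$$
This is a probability density with values in $[f_*/2,3f_*/2]$, so its distribution $F_\theta$ lies in $\cF$.

Give the coordinates of $\theta$ independent priors with density $\varpi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. For fixed $y$, at most one coordinate for each $j$ contributes to $G_\theta(y)$. The squares of the coefficients add up to at most $C\beta^2\rho^{-d-1}\le C\ell^{-2}$. Hoeffding's inequality and a net, as in Step 2, show that $\|G_\theta\|_\infty\le f_*/16$ with prior probability $1-o(1)$. In that case
\begin{equation}\label{eq:linear}
f_\theta=f_*+W+G_\theta\qquad\text{on }B.
\end{equation}

\emph{Step 4: the depth reveals $\theta$.} Fix $(j,l)\in I$, and write $r=t_{jl}$ and $x=ru_j$. Let $m_\theta(v)$ be the integral of $f_*1_B+W+G_\theta$ over $\{y\colon v^\top y\ge v^\top x\}$, and let $D_\theta(x)=\min_{|v|=1}m_\theta(v)$. When \eqref{eq:linear} holds, $D_\theta(x)=\HD(x;F_\theta)$. We first show that
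\begin{equation}\label{eq:pin}
|v-u_j|=o(\rho)\quad\text{for every minimizer $v$ and every }\theta\in[-1,1]^I.
\end{equation}

Let $\Phi(t)$ be the mass of $\{y_1\ge t\}$ under the uniform distribution on $B$. The uniform part of $m_\theta(v)$ is
\begin{equation}\label{eq:curve}
\Phi(r\,u_j^\top v)\ge\Phi(r)+c|v-u_j|^2.
\end{equation}
By \eqref{eq:sum}, the contribution of $G_\theta$ is at most $C\beta$ in modulus. If $d\ge3$, every minimizer therefore has $|v-u_j|\le C\sqrt\beta=o(\rho)$.

Let $d=2$. By \eqref{eq:ridge}, the grooves in direction $u_j$ contribute $-\Lambda(r)A$ to $m_\theta(u_j)$. By \eqref{eq:others}, the other grooves contribute $o(A)$. Hence
$$m_\theta(u_j)\le\Phi(r)-c_0A+o(A).$$
Now let $|v-u_j|>Kw$. We show that $m_\theta(v)\ge\Phi(r)-c_0A/2-o(A)$ when $K$ is large. There are three cases.
\begin{itemize}
\item Suppose that $|v-u_j|>K\sqrt A$. By \eqref{eq:curve} and \eqref{eq:sum}, $m_\theta(v)\ge\Phi(r)+cK^2A-CA\ge\Phi(r)$.
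\item Suppose that $|v-u_j|\le K\sqrt A$ and that $v$ is farther than $Kw$ from every $u_{j'}$. By \eqref{eq:decay} and \eqref{eq:others}, the contribution of $W$ is at most $CA/K^2+o(A)$ in modulus.
\item Suppose that $|v-u_j|\le K\sqrt A$ and $|v-u_{j'}|\le Kw$ for some $j'\ne j$. Every $y\in B$ with $v^\top y=v^\top x$ satisfies
$$|u_{j'}^\top y-r|\le Kw+K^2A\le2Kw.$$
We have $|u_j-u_{j'}|\le2K\sqrt A$, and $j$ is isolated. So $r$ is farther than $3Kw$ from every $t_{j'l'}$, and $\varphi^*_{j'}(u_{j'}^\top y)=0$ for all these $y$. By \eqref{eq:ridge}, the grooves in direction $u_{j'}$ contribute nothing. By \eqref{eq:others}, the others contribute $o(A)$.
\end{itemize}
Every minimizer thus has $|v-u_j|\le Kw$, which proves \eqref{eq:pin}.

Suppose that $|v-u_j|=o(\rho)$. Then $u_j^\top y=r+o(\rho)$ for all $y\in B$ with $v^\top y=v^\top x$. For these $y$ we have $\varphi_j(u_j^\top y)=\beta\theta_{jl}+o(\beta)$. By \eqref{eq:ridge} and \eqref{eq:others},
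\begin{equation}\label{eq:local}
|m_\theta(v)-m_0(v)-\beta\Lambda(r)\theta_{jl}|\le CK^{-d}\beta+o(\beta).
\end{equation}
The difference $D_\theta(x)-D_0(x)$ lies between the values of $m_\theta-m_0$ at a minimizer of $m_\theta$ and at a minimizer of $m_0$. We now fix $K$ large. For small $\rho$, \eqref{eq:pin} and \eqref{eq:local} give
\begin{equation}\label{eq:read}
\left|\frac{D_\theta(x_{jl})-D_0(x_{jl})}{\beta\Lambda(t_{jl})}-\theta_{jl}\right|\le\frac1{400}.
\end{equation}

\emph{Step 5: tracing.} We use the score attack of Cai et al.\ (2023), which descends from the tracing arguments of Dwork et al.\ (2015). Suppose that a private mechanism $\widetilde D$ has risk at most $c_0\beta/400$ on $S$. Let $\hat\theta_{jl}$ be the truncation to $[-1,1]$ of
$$\big(\widetilde D(x_{jl})-D_0(x_{jl})\big)/\big(\beta\Lambda(t_{jl})\big).$$
The vector $\hat\theta$ is $(\epsilon,\delta)$-differentially private. Average over the prior, and use \eqref{eq:linear} and \eqref{eq:read}. For small $\rho$ and every $i\in I$, we get $\E|\hat\theta_i-\theta_i|\le1/100$, and hence $\E(\hat\theta_i-\theta_i)^2\le1/50$.

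The density $\varpi$ vanishes at $\pm1$ and satisfies $\int(\varpi')^2/\varpi=\pi^2$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:div}
\E\,\partial_{\theta_i}\E_\theta\hat\theta_i=1-\E\left[(\hat\theta_i-\theta_i)\frac{\varpi'(\theta_i)}{\varpi(\theta_i)}\right]\ge1-\frac\pi{\sqrt{50}}\ge\frac12.
\end{equation}
On the other hand, for fixed $\theta$, differentiation under the integral gives
$$\sum_{i\in I}\partial_{\theta_i}\E_\theta\hat\theta_i=\sum_{l=1}^n\E_\theta Y_l,\qquad Y_l=\hat\theta^\top\nabla_\theta\log f_\theta(X_l).$$
For any $\theta'\in[-1,1]^I$,
$$\theta'^\top\nabla_\theta f_\theta=\vartheta'(G_\theta)G_{\theta'}-f_*\int_B\vartheta'(G_\theta)G_{\theta'}.$$

Define $Y_l'$ like $Y_l$, but compute $\hat\theta$ from the dataset in which $X_l$ is replaced by an independent copy. The score is still evaluated at $X_l$. Then $\E_\theta Y_l'=0$. By \eqref{eq:norms}, $\E_\theta|Y_l'|\le C\beta\rho^{-(d+1)/2}$, and both $|Y_l|$ and $|Y_l'|$ are at most $\bar Y=C\beta\rho^{-d}$. Apply the privacy inequality conditionally on the two datasets, and integrate it over tail events. This gives
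$$\E_\theta(Y_l)_+\le e^\epsilon\E_\theta(Y_l')_++\delta\bar Y,\qquad\E_\theta(Y_l)_-\ge e^{-\epsilon}\E_\theta(Y_l')_--\delta\bar Y.$$
Since $\epsilon\le1$, it follows that $\E_\theta Y_l\le2\epsilon\,\E_\theta|Y_l'|+2\delta\bar Y$. Combine this with \eqref{eq:div}, \eqref{eq:claim} and $n\delta\le1$ to obtain
$$cK^{1-d}\rho^{-d}\le C\big(n\epsilon\beta\rho^{-(d+1)/2}+\beta\rho^{-d}\big)\le C(c_*+\beta)\rho^{-d}.$$
This is false when $c_*$ and $\rho_0$ are small. The claim follows.

\emph{Step 6: the choice of $\rho$.} The function $\rho\mapsto\bar\beta(\rho)\rho^{(d-1)/2}$ is increasing on $(0,1)$. Let $\rho_*$ be the point at which it equals $c_*/(n\epsilon)$. Take
$$\rho=\max\{\rho_*,k^{-1/d}\},\qquad\beta=c_*\rho^{-(d-1)/2}/(n\epsilon).$$
If $n\epsilon$ and $k$ are large, then \eqref{eq:claim} holds and $\rho^{-d}\le k$. Moreover,
$$\beta=\min\big\{c_*k^{(d-1)/(2d)}/(n\epsilon),\ \bar\beta(\rho_*)\big\}.$$
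Let $\ell_*=\log(1/\rho_*)$, so that $1\le\ell_*\le C\log(n\epsilon)$. For $d=2$ we have $\rho_*^{21/10}=c_*\ell_*^2/(n\epsilon)$, and so
$$\bar\beta(\rho_*)=(c_*/(n\epsilon))^{16/21}\,\ell_*^{-10/21}.$$
For $d\ge3$ we have $\rho_*^d=c_*\ell_*/(n\epsilon)$, and so $\bar\beta(\rho_*)=(c_*/(n\epsilon))^\kappa\ell_*^{\kappa-1}$. In both cases $\beta\ge c\Delta_k/\log(n\epsilon)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Repeat the preceding proof with $d=2$ and $k=\infty$, but with the choices made there for $d\ge3$. That is, take $W=0$, call every index isolated, and let $\bar\beta(\rho)=\rho^{3/2}/\ell$. Step 3 is unchanged, because $\beta^2\rho^{-3}\le\ell^{-2}$.

In place of $D_\theta(x_{jl})$, use $m_\theta(u_j)$. When \eqref{eq:linear} holds, this is the $F_\theta$-probability of the fixed halfplane $\{u_j^\top y\ge t_{jl}\}$. Inequality \eqref{eq:read} now follows from \eqref{eq:local} at $v=u_j$, and \eqref{eq:pin} is not needed. Steps 5 and 6 give the lower bound $c(n\epsilon)^{-3/4}/\log(n\epsilon)$.
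\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
In every dimension, $(n\epsilon_n^*)^{-\kappa}=n^{-1/2}$ and $\kappa>1/2$. By Theorem \ref{thm:upper}, with probability tending to one, $\sqrt n\,\|\widetilde\HD-\HD(\cdot;F_n)\|_\infty$ is at most a constant times $(\epsilon_n^*/\epsilon_n)^\kappa\log^6n$. This tends to zero in the first case. By Theorem \ref{thm:main}, $\sqrt n\,\mathcal R_\infty\ge c(\epsilon_n^*/\epsilon_n)^\kappa/\log n$ for large $n$. This tends to infinity in the second case.
\end{proof}

\end{document}
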